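\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\unit}{\mathbf{n}}

\begin{document}
\title{Descent and Stationarity of Sampled MPPI with an Optimal Square-Root Dependence on Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model Predictive Path Integral (MPPI) control is preconditioned gradient descent on a free energy, but the resulting descent and stationarity theorems concern an update with exact expectations. This paper proves them for the sampled, self-normalized update, for every sampling covariance and every step size in $(0,2)$. The cost need only be continuous and the feasible set compact. Let $m$ be the dimension of the control sequence, $\kappa$ a moment ratio of the importance weights, and $\Delta$ the normalized initial free-energy gap. Up to a logarithmic factor in $\kappa$, classical MPPI reaches $\varepsilon$-stationarity with $O(\kappa\sqrt m/\varepsilon^2)$ samples per iteration and $O(\kappa\Delta\sqrt m/\varepsilon^4)$ rollouts in total. Accurate estimation of even one update takes order $m$ samples, so the guarantee covers updates that consist almost entirely of noise. We also prove that, for $m\ge\Delta^2/\varepsilon^4$, every adaptive randomized algorithm needs $\Omega(\kappa\Delta\sqrt m/\varepsilon^4)$ rollouts. In high dimension, unmodified MPPI is therefore minimax optimal in $m$, $\Delta$ and $\varepsilon$, and optimal in $\kappa$ up to a logarithm.
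\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} Predictive Path Integral (MPPI) control \cite{williams} improves a nominal control sequence by simulating $N$ random perturbations of it and averaging them with exponential weights. Fazlyab, Sharifi, and Wang \cite{fsw} identified the infinite-sample limit of this update as a preconditioned gradient step on a free energy. They proved descent and an $O(1/K)$ stationarity rate under a step-size condition. For classical MPPI, their bound certifies this condition when the feasible set has squared diameter below $12$ in the metric of the sampling covariance. They left the non-asymptotic analysis of the sampled update open.

The usual route to such an analysis is to show that the sampled update is close to the exact one. For a control sequence in $\R^m$, the mean squared distance between the two is of order $m/N$, even for well-balanced weights. This route therefore requires $N$ to grow linearly with $m$. We show that descent begins much earlier, at $N$ of order $\sqrt m$, and that this order is optimal.

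\subsection{Contributions}
We work with the fixed-covariance Gaussian family of \cite[Theorem~2]{fsw}.

\textit{First}, we prove descent, summability, and stationarity for sampled MPPI, with no condition relating the covariance to the feasible set (Theorems~\ref{thm:one} and~\ref{thm:main}). For fixed weight ratio $\kappa$ and $N\ge\sqrt m$, the loss per step is $O(\sqrt m/N)$.

\textit{Second}, we deduce that classical MPPI finds an $\varepsilon$-stationary point with $O(\kappa\Delta\sqrt m/\varepsilon^4)$ rollouts, up to a factor $1+\log\kappa$ (Corollary~\ref{cor:complexity}). For large $m$, the entire run uses fewer rollouts than there are decision variables.

\textit{Third}, we prove matching lower bounds. With $o(\sqrt m)$ samples, an MPPI step can increase the free energy of a convex quadratic problem (Proposition~\ref{prop:quad}). No algorithm improves the total rollout count by more than a logarithm of $\kappa$ in high dimension (Theorem~\ref{thm:lower}).

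The upper bounds rest on two facts. The sampling error is an isotropic Gaussian vector plus a nearly dimension-free remainder. The free energy, in turn, obeys a descent inequality in which the squared length of that Gaussian vector cancels.

\subsection{Related Work}

\subsubsection*{Expectation--Maximization Perspective}
Wang, Sharifi, and Fazlyab \cite{wsf} interpreted exact MPPI as an EM algorithm and obtained unit-step monotonicity without a diameter condition. The same mechanism is classical for Gaussian mean shift \cite{cp}. We therefore claim no novelty for the exact iteration. The effect of sampling is described in \cite{wsf} by a term proportional to the estimation error, and its analysis is deferred.

\subsubsection*{Zeroth-Order Optimization Perspective}
Standard bounds for Gaussian-smoothing methods are at least linear in the dimension \cite{ns,gl}. Yue et al.\ \cite{yue} replace the dimension by spectral quantities such as the Hessian trace, which are assumed small. For evolution strategies, the picture of an update as a signal plus a random walk that is penalized only through curvature has been developed on linear and quadratic models \cite{hoy,dailey}. Our lemmas establish such a picture for self-normalized weights, with no curvature assumption. Our lower bound hides the center of a noisy quadratic, as in \cite{shamir}. It controls mutual information by Fisher information, following Efroimovich and Aras et al.\ \cite{aras}.

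\subsubsection*{Theoretical Analysis of MPPI}
Yi et al.\ \cite{covo} proved contraction for quadratic costs. Fiedler and Borghi \cite{fb} proved semi-global convergence to a unique minimizer at low temperature, including finite-sample bounds. Lei, Ne\v{s}i\'c, and Pu \cite{lei}, and Yoon and Kim \cite{yk}, obtained finite-sample closed-loop guarantees. These three finite-sample analyses bound the distance between the sampled and exact updates, as in the general theory of importance sampling \cite{agapiou}. Their conclusions about the original cost and the closed loop are complementary to ours. Our results apply even when that distance is large.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $t_+=\max\{t,0\}$. The standard Gaussian law on $\R^m$ is $\gamma$, and $\KL$ is the Kullback--Leibler divergence. The constants $c_1,c_2,\dots$ are positive and universal. The relation $A\lesssim B$ means that $A\le cB$ for a universal constant $c$.

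\section{Variational Formulation}

\subsection{Free Energy and the Sampled Update}
The trajectory optimization problem is $\min_{u\in C}f_0(u)$, where $u\in\R^m$ stacks the controls over the horizon. Its optimal value is denoted by $f^\star$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $C$ is compact with positive Lebesgue measure, and $f_0$ is continuous.
\end{assumption}

Fix a temperature $\tau>0$ and a covariance $\Sigma\succ0$. Let $\pi_\mu=\mathcal N(\mu,\Sigma)$ and $w(u)=e^{-f_0(u)/\tau}\mathbf 1_C(u)$. Among distributions $\rho$ on $C$, the quantity $\E_\rho[f_0]+\tau\KL(\rho\|\pi_\mu)$ is minimized by $\rho_\mu\propto w\pi_\mu$. The minimum is the free energy \cite{fsw}
\[
F(\mu)=-\tau\log Z(\mu),\qquad Z(\mu)=\E_{\pi_\mu}[w].
\]
We set $F^\star=\inf F$, so that $F^\star\ge f^\star$, and use the preconditioner $P=\Sigma/\tau$.

Given independent samples $u^{(1)},\dots,u^{(N)}\sim\pi_\mu$ and a step size $\eta$, the sampled MPPI update is
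\begin{equation}\label{eq:mppi}
\mu^+=(1-\eta)\mu+\eta\,\frac{\sum_j w(u^{(j)})u^{(j)}}{\sum_j w(u^{(j)})}.
\end{equation}
If no sample is feasible, we set $\mu^+=\mu$. Classical MPPI is the case $\eta=1$.

\subsection{Normalized Coordinates and the Weight Ratio}
Fix $\mu$ and write $u=\mu+\Sigma^{1/2}\xi$. Define
\[
r(\xi)=\frac{w(\mu+\Sigma^{1/2}\xi)}{Z(\mu)},\qquad d\nu=r\,d\gamma,\qquad g=\E_\nu[\xi].
\]
Then \eqref{eq:mppi} reads $\mu^+=\mu+\eta\Sigma^{1/2}\hat g$, where
\[
\hat g=\frac{\sum_j r(\xi_j)\xi_j}{\sum_j r(\xi_j)},\qquad \xi_j\overset{\text{i.i.d.}}{\sim}\gamma,
\]
and $\hat g=0$ if the denominator vanishes. We measure the imbalance of the weights by the \emph{weight ratio}
\[
\kappa_\mu=\big(\E_\gamma[r^3]\big)^{1/2}
=\left(\frac{\E_{\pi_\mu}[w^3]}{(\E_{\pi_\mu}[w])^3}\right)^{1/2}\ge1.
\]
Thus $N/\kappa_\mu$ is a third-moment version of the effective sample size. If $f_0$ is constant, then $1/\kappa_\mu$ is the acceptance probability $\pi_\mu(C)$. If $f_0$ varies by at most $b\tau$ on $C$, then $\kappa_\mu\le e^b/\pi_\mu(C)$.

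\begin{lemma}[Basic Identities]\label{lem:basic}
For every $h\in\R^m$,
\begin{align}
D(h)&:=\tau^{-1}\big(F(\mu+\Sigma^{1/2}h)-F(\mu)\big)\notag\\
&=\tfrac12\|h\|^2-\log\E_\nu[e^{h^\top\xi}].\label{eq:D}
\end{align}
Moreover, $\|\nabla F(\mu)\|_P^2=\tau\|g\|^2$, and
\begin{gather*}
\tfrac12\|g\|^2\le\KL(\nu\|\gamma)\le\log\kappa_\mu,\\
\E_\gamma[r^2]\le\kappa_\mu\le e^{(F(\mu)-f^\star)/\tau}.
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

In particular, the weight ratio is bounded on every sublevel set of $F$. Jensen's inequality in \eqref{eq:D} also gives the familiar EM bound
\begin{equation}\label{eq:em}
D(h)\le\tfrac12\|h\|^2-h^\top g.
\end{equation}
Taking $h=\eta g$ shows that the exact update decreases $F$ by at least $\eta(1-\eta/2)\|\nabla F(\mu)\|_P^2$.

\section{Structure of the Sampled Update}

For $h=\eta\hat g$, the quadratic term in \eqref{eq:em} is of order $\eta^2m/N$. The two lemmas of this section remove that loss. Given an upper bound $\kappa\ge\kappa_\mu$, we write
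\[
\ell=1+\log(\kappa m).
\]

\begin{lemma}[Decomposition of the Sampling Error]\label{lem:decomp}
Let $\kappa\ge\kappa_\mu$ and $N\ge32\kappa\ell$. On an extension of the probability space,
\[
\hat g=g+\sigma\zeta+\err,
\]
where $\zeta\sim\gamma$, the scalar $\sigma\in[0,1]$ is independent of $\zeta$, and
\begin{gather*}
\frac1{2N}\le\E[\sigma^2]\le\frac{8\kappa}{N},\qquad
\E[\sigma^4]\le\frac{64\kappa^2}{N^2},\\
\E\|\err\|^2\lesssim\frac{\kappa\ell}{N}.
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The remainder $\err$ may depend on $\zeta$. The next inequality holds pointwise, so this dependence causes no difficulty.

\begin{lemma}[Shifted Descent Inequality]\label{lem:shift}
Let $\kappa\ge\kappa_\mu$. There are maps $B_\alpha:\R^m\to\R^m$, for $\alpha\in[0,\frac12]$, with $B_\alpha(z)$ jointly measurable and
\begin{equation}\label{eq:B}
\E_\gamma\|B_\alpha\|^2\le2\alpha^2\log\kappa,
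\end{equation}
such that for all $h,z\in\R^m$,
\begin{equation}\label{eq:shift}
D(h)\le\tfrac12\|h-\alpha z\|^2-h^\top\big(g+B_\alpha(z)\big)+\tfrac13m\alpha^4.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The case $\alpha=0$ is \eqref{eq:em}. For a pure noise step $h=\alpha\zeta$, inequality \eqref{eq:em} bounds $\E[D(h)]$ by $m\alpha^2/2$. Inequality \eqref{eq:shift} with $z=\zeta$ bounds it by $\alpha^2\sqrt{2m\log\kappa}+m\alpha^4/3$. Since $\alpha^2$ will be of order $1/N$, this is the origin of the $\sqrt m$ scale.

\section{Convergence Analysis}

Fix $\eta\in(0,2)$ and an analysis parameter $\beta\in(0,1)$. Define
\begin{equation}\label{eq:a}
a=(1-\beta)\,\eta\Big(1-\frac\eta2\Big)
\end{equation}
and
\begin{equation}\label{eq:delta}
\delta(N)=\frac{c_1}{\beta(2-\eta)}
\bigg(\frac{\eta^2\kappa\sqrt{m\log\kappa}+\eta\kappa\ell}{N}
+\frac{\eta^4\kappa^2m}{N^2}\bigg).
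\end{equation}

\subsection{Descent in One Step}

\begin{theorem}\label{thm:one}
There is a universal constant $c_1$ such that, whenever $\kappa\ge\kappa_\mu$ and $N\ge32\kappa\ell$, the update \eqref{eq:mppi} satisfies
\begin{equation}\label{eq:one}
\E\Big[\big(F(\mu^+)-F(\mu)+a\|\nabla F(\mu)\|_P^2\big)_+\Big]\le\tau\,\delta(N).
\end{equation}
In particular, if $\nabla F(\mu)\ne0$, then $F(\mu^+)<F(\mu)$ with probability at least $1-\tau\delta(N)/(a\|\nabla F(\mu)\|_P^2)$.
\end{theorem}

\begin{proof}
Take $\sigma,\zeta,\err$ from Lemma~\ref{lem:decomp}, and set
\[
\alpha=\min\{\eta\sigma,\tfrac12\},\qquad
\err'=\err+(\sigma-\alpha/\eta)\zeta,\qquad B=B_\alpha(\zeta).
\]
The normalized step is $h=\eta\hat g=\eta g+\alpha\zeta+\eta\err'$.

The number $\sigma-\alpha/\eta=(\eta\sigma-\frac12)_+/\eta$ vanishes unless $\eta>\frac12$. Since $(t-\frac12)_+\le t^2/2$, it is at most $\eta^2\sigma^2$. By independence of $\sigma$ and $\zeta$,
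\begin{equation}\label{eq:eprime}
\E\|\err'\|^2\lesssim\frac{\kappa\ell}{N}+\frac{\eta^4\kappa^2m}{N^2},
\qquad
m\,\E[\alpha^4]\le\frac{64\eta^4\kappa^2m}{N^2}.
\end{equation}
Conditioning on $\sigma$ and using \eqref{eq:B} and Cauchy--Schwarz gives
\begin{equation}\label{eq:Bmom}
\E\|B\|^2\lesssim\frac{\kappa\ell}{N},\qquad
\E\big[\alpha\|\zeta\|\|B\|\big]\le\frac{8\eta^2\kappa\sqrt{2m\log\kappa}}{N}.
\end{equation}

Write $g=\|g\|\unit$ with $\unit$ a deterministic unit vector, and let
\[
X=\unit^\top\big((\eta-1)\err'-B-(\alpha/\eta)\zeta\big).
\]
Only one coordinate of $\zeta$ appears explicitly in $X$, and $\alpha/\eta\le\sigma$. Hence
\begin{equation}\label{eq:X}
\E[X^2]\le3\big(\E\|\err'\|^2+\E\|B\|^2+\E[\sigma^2]\big).
\end{equation}
Apply \eqref{eq:shift} with $z=\zeta$. Since $h-\alpha\zeta=\eta(g+\err')$, expanding yields
\begin{align*}
D(h)\le{}&-\eta\big(1-\tfrac\eta2\big)\|g\|^2+\eta\|g\|X+\tfrac{\eta^2}2\|\err'\|^2\\
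&-\eta B^\top\err'-\alpha\zeta^\top B+\tfrac13m\alpha^4.
\end{align*}
By Young's inequality,
\[
\eta\|g\|X\le\beta\eta\big(1-\tfrac\eta2\big)\|g\|^2+\frac{\eta X^2}{2\beta(2-\eta)}.
\]
Therefore $D(h)+a\|g\|^2\le Y$, where
\begin{align*}
Y={}&\frac{\eta X^2}{2\beta(2-\eta)}+\frac{\eta^2+\eta}{2}\|\err'\|^2+\frac\eta2\|B\|^2\\
&+\alpha\|\zeta\|\|B\|+\tfrac13m\alpha^4
\end{align*}
is nonnegative. Since $\eta<2$ and $\beta(2-\eta)<2$, estimates \eqref{eq:eprime}--\eqref{eq:X} give $\E[Y]\le\delta(N)$ for a universal $c_1$. Lemma~\ref{lem:basic} now gives \eqref{eq:one}. The last assertion is Markov's inequality.
\end{proof}

\subsection{The Multi-Step Iteration}
Let $\mu_{k+1}$ be obtained from $\mu_k$ by \eqref{eq:mppi} with $N_k$ fresh samples. For $\Delta>0$, define
\[
\mathcal L_\Delta=\{\mu:F(\mu)\le F(\mu_0)+\tau\Delta\},
\]
and choose any $\kappa$ with
\begin{equation}\label{eq:kappa}
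\kappa\ge\sup_{\mu\in\mathcal L_\Delta}\kappa_\mu.
\end{equation}
This places no further restriction on the problem. By Lemma~\ref{lem:basic}, the value $\kappa=\exp(\Delta+(F(\mu_0)-f^\star)/\tau)$ is always admissible, although the supremum can be far smaller.

\begin{theorem}\label{thm:main}
Let $\Sigma\succ0$, $\eta\in(0,2)$, $p\in(0,1)$, and $K\in\mathbb N\cup\{\infty\}$. Let $\kappa$ satisfy \eqref{eq:kappa}. Suppose that $N_k\ge32\kappa\ell$ for all $k<K$ and that
\[
\mathcal E:=\frac1p\sum_{k<K}\delta(N_k)\le\Delta.
\]
Then, with probability at least $1-p$, all iterates up to time $K$ lie in $\mathcal L_\Delta$ and the following hold.
\begin{enumerate}
\item \textbf{Descent:} for all integers $0\le i<j\le K$,
\[
F(\mu_j)\le F(\mu_i)-a\sum_{k=i}^{j-1}\|\nabla F(\mu_k)\|_P^2+\tau\mathcal E.
\]
\item \textbf{Summability:}
\begin{equation}\label{eq:sum}
\sum_{k<K}\|\nabla F(\mu_k)\|_P^2\le\frac{F(\mu_0)-F^\star+\tau\mathcal E}{a}.
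\end{equation}
\item \textbf{Stationarity:} if $K<\infty$ and $N_k\equiv N$, then
\[
\min_{k<K}\|\nabla F(\mu_k)\|_P^2\le\frac{F(\mu_0)-F^\star}{aK}+\frac{\tau\delta(N)}{ap}.
\]
If $K=\infty$, then $\|\nabla F(\mu_k)\|_P\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\[
Y_k=\tau^{-1}\big(F(\mu_{k+1})-F(\mu_k)+a\|\nabla F(\mu_k)\|_P^2\big)_+
\]
and $M=\sum_{k<K}Y_k\mathbf 1_{\mathcal L_\Delta}(\mu_k)$. Applying Theorem~\ref{thm:one} conditionally on $\mu_k$ gives $\E[M]\le p\mathcal E$. Thus $M\le\mathcal E$ with probability at least $1-p$, and we work on this event.

If $\mu_0,\dots,\mu_{j-1}\in\mathcal L_\Delta$, then
\[
F(\mu_j)\le F(\mu_0)+\tau M\le F(\mu_0)+\tau\Delta.
\]
By induction, every iterate lies in $\mathcal L_\Delta$, so $\sum_{k<K}Y_k\le\mathcal E$. Telescoping proves the first claim. The second follows by taking $i=0$ and using $F\ge F^\star$. The third follows from the second.
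\end{proof}

\subsubsection*{Implication for the number of rollouts}
Call $\mu$ \emph{$\varepsilon$-stationary} if $\|\nabla F(\mu)\|_P^2\le\tau\varepsilon^2$. Equivalently, the exact unit-step update moves $\mu$ by at most $\varepsilon$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. For given $\tau,\Sigma,\mu_0$, let $\mathcal P(m,\Delta,\kappa)$ be the class of problems $(C,f_0)$ that satisfy Assumption~\ref{ass}, condition \eqref{eq:kappa}, and $F(\mu_0)-F^\star\le\tau\Delta$. Every problem satisfying Assumption~\ref{ass} belongs to such a class. As in \cite{gl}, we output a random iterate.

\begin{corollary}\label{cor:complexity}
Let $\Delta\ge1$ and $\varepsilon,\eta\in(0,1]$. On a problem in $\mathcal P(m,\Delta,\kappa)$, run \eqref{eq:mppi} for $K=\lceil64\Delta/(\eta\varepsilon^2)\rceil$ iterations with
\[
N=\Big\lceil c_2\,\kappa\,\varepsilon^{-2}\big(\eta\sqrt{m(1+\log\kappa)}+\ell\big)\Big\rceil
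\]
samples each. An iterate drawn uniformly from $\mu_0,\dots,\mu_{K-1}$ is $\varepsilon$-stationary with probability at least $3/4$. For $\eta=1$, the total number of rollouts satisfies
\begin{equation}\label{eq:upper}
NK\lesssim(1+\log\kappa)\,\frac{\kappa\Delta\sqrt m}{\varepsilon^4}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\beta=\frac12$, $p=\frac18$, and $c_2=\max\{32,3120c_1\}$. Each of the three terms inside the parentheses in \eqref{eq:delta} is at most $\eta\varepsilon^2/c_2$. Hence $\delta(N)\le\eta\varepsilon^2/520$. Since $K\le65\Delta/(\eta\varepsilon^2)$, we get $\mathcal E\le\Delta$.

As $a\ge\eta/4$, the sum in \eqref{eq:sum} is at most $8\tau\Delta/\eta\le K\tau\varepsilon^2/8$ with probability at least $7/8$. On this event, at most $K/8$ of the iterates fail to be $\varepsilon$-stationary. The success probability is thus at least $(7/8)^2>3/4$. Finally, \eqref{eq:upper} follows from $\ell\lesssim(1+\log\kappa)\sqrt m$.
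\end{proof}

The corollary also gives a rule for small batches. For fixed $\kappa$, a step size of order $(\log m)/\sqrt m$ permits $N=O(\varepsilon^{-2}\log m)$, with the same order of total rollouts.

\begin{remark}[Comparison with \cite{fsw}]
Theorem~2 of \cite{fsw} treats the exact update for $\eta<2/L_\Sigma$, with descent coefficient $\eta(1-\eta L_\Sigma/2)$. Here $L_\Sigma=\sup_\mu\|I-\mathrm{Cov}_\nu(\xi)\|$. We always have $L_\Sigma\ge1$. Indeed, along a line $\mu+t\Sigma^{1/2}\unit$ with $\|\unit\|=1$, the variance $\mathrm{Var}_\nu(\unit^\top\xi)$ is the derivative of the bounded function $\unit^\top\Sigma^{-1/2}\E_\rho[u]$, so its infimum is zero. Theorem~\ref{thm:main} thus covers every step size admitted in \cite{fsw}. As $\beta\to0$, the coefficient \eqref{eq:a} tends to a value at least as large as theirs.

The sampled inequality in \cite[Remark~1]{fsw} pays for the full variance of $\hat g$. By Lemma~\ref{lem:decomp},
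\[
\E\|\hat g-\E\hat g\|^2\ge\frac{m}{4N}-O\Big(\frac{\kappa\ell}{N}\Big).
\]
For fixed $\kappa$ and $\eta$, that inequality can therefore certify descent only when $N$ is at least of order $m$.
\end{remark}

\begin{remark}[The diameter condition]
Dispensing with the diameter condition is essential for a sampled result. If $\Sigma^{-1/2}C$ has squared diameter below $12$, it lies in a ball of radius $\sqrt{12}$. Bounding the Gaussian density by its maximum gives
\[
\pi_\mu(C)\le\frac{6^{m/2}}{\Gamma(1+m/2)}\le\Big(\frac{12e}{m}\Big)^{m/2}.
\]
In that regime, superexponentially many rollouts are needed to find a single feasible one.
\end{remark}

\section{Lower Bounds}

\subsection{A Quadratic Problem}
For classical MPPI, the $\sqrt m$ threshold for descent already appears on a convex quadratic cost.

\begin{proposition}\label{prop:quad}
Let $\tau=1$, $\Sigma=I$, and $\mu=0$. For every $m$, there are a convex quadratic $f_0$ and a ball $C$ with $\kappa_\mu\le10$ and $\|\nabla F(\mu)\|^2\ge\frac12$ such that
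\[
\E[F(\mu^+)]-F(\mu)\ge\frac{\eta^2\sqrt m}{16N}-c_3
\]
for all $\eta\in(0,2)$ and $N\ge320(1+\log(10m))$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Thus, for $\log m\ll N\ll\sqrt m$, the expected increase in $F$ at unit step size diverges, although the weights are balanced and the gradient is bounded away from zero.

\subsection{Arbitrary Algorithms}
A \emph{rollout} at $u\in\R^m$ returns $f_0(u)$ and $\mathbf 1_C(u)$ exactly. An algorithm may be randomized, may place its rollouts adaptively anywhere in $\R^m$, and may output any point.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, $\Delta\ge1$, $0<\varepsilon\le1/1600$, and $m\ge\Delta^2/\varepsilon^4$. Suppose an algorithm uses at most $n$ rollouts and, on every problem in $\mathcal P(m,\Delta,\kappa)$, outputs an $\varepsilon$-stationary point with probability at least $3/4$. Then
\[
n\ge c_4\,\frac{\kappa\Delta\sqrt m}{\varepsilon^4}.
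\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard problems hide a vector $v$ in a cluttered feasible set with a rough cost. Each rollout reveals $O(\varepsilon^2/\kappa)$ nats about $v$, while locating a stationary point requires $\Omega(\Delta\sqrt m/\varepsilon^2)$ nats. The resulting bound matches \eqref{eq:upper} up to the factor $1+\log\kappa$.

\section{Conclusion}
Sampled MPPI inherits the descent and stationarity properties of the exact iteration well before its updates become accurate. For a fixed weight ratio, order $\sqrt m$ samples per step are sufficient and, in the worst case, necessary for unit-step descent. In high dimension, the resulting rollout complexity is optimal among all algorithms, up to a logarithm of the weight ratio.

These results concern stationarity of the free energy at fixed covariance, and do not assert optimality for $f_0$. The ratio $\kappa$ can be exponentially large in $m$ at low temperature, and Theorem~\ref{thm:lower} shows that linear dependence on it is unavoidable over our class. We have not optimized the constants. The logarithmic gap in $\kappa$ and the optimal complexity for $m<\Delta^2/\varepsilon^4$ are not settled here.

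\appendices

\section{Standard Inequalities}
Besides the data-processing inequality for $\KL$, we use the following published facts.
\begin{enumerate}
\item[(a)] \emph{Gibbs variational inequality.} For probability laws $\nu,\nu'$ and a bounded measurable $\psi$, we have $\log\E_\nu[e^\psi]\ge\E_{\nu'}[\psi]-\KL(\nu'\|\nu)$.
\item[(b)] \emph{Talagrand's inequality} \cite{talagrand}. For every law $\nu$ on $\R^m$, there is a coupling of $U\sim\nu$ and $V\sim\gamma$ with $\E\|U-V\|^2\le2\KL(\nu\|\gamma)$.
\item[(c)] \emph{Ornstein--Uhlenbeck spectral gap} \cite{bgl}. Let $b\in L^2(\gamma;\R^m)$ have mean zero and let $\alpha\in[0,1]$. The map $z\mapsto\E_{\xi\sim\gamma}[b(\alpha z+\sqrt{1-\alpha^2}\,\xi)]$ has $L^2(\gamma)$ norm at most $\alpha\|b\|_{L^2(\gamma)}$.
\item[(d)] \emph{Logarithmic Sobolev inequality} \cite{gross}. If $d\nu/d\gamma$ is positive and locally Lipschitz, then $\KL(\nu\|\gamma)\le\frac12\E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$.
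\item[(e)] \emph{Pr\'ekopa's theorem} \cite{prekopa}. The convolution of two integrable log-concave functions is log-concave.
\end{enumerate}

\section{Proofs of the Lemmas}\label{app:lemmas}

\textbf{Proof of Lemma~\ref{lem:basic}:}
The density of $\pi_{\mu+\Sigma^{1/2}h}$ relative to $\pi_\mu$ is $\exp(h^\top\xi-\|h\|^2/2)$, which gives \eqref{eq:D}. Since $\nu$ has compact support, we may differentiate at $h=0$. This gives $\Sigma^{1/2}\nabla F(\mu)=-\tau g$, and hence the gradient identity.

By Cauchy--Schwarz, $\E_\gamma[r^2]\le(\E_\gamma[r]\,\E_\gamma[r^3])^{1/2}=\kappa_\mu$. By Jensen's inequality, $\KL(\nu\|\gamma)=\E_\nu[\log r]\le\log\E_\gamma[r^2]$. The coupling in (b) gives $\|g\|^2=\|\E[U-V]\|^2\le2\KL(\nu\|\gamma)$. Finally, $\kappa_\mu\le\sup r=e^{-f^\star/\tau}/Z(\mu)$.\qed

\medskip
\textbf{Proof of Lemma~\ref{lem:decomp}:}

\emph{Step 1: rounding the weights.}
Let $\lambda=1+m^{-1/2}$. When $r>0$, let $q$ be the smallest integer power of $\lambda$ that is at least $r$. When $r=0$, let $q=0$. Then
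\[
r\le q\le\lambda r\le2r,\qquad q-r\le q/\sqrt m.
\]
For each value $t$ with $p_t:=\gamma(q=t)>0$, the conditional law $\gamma(\cdot\mid q=t)$ has divergence $\log(1/p_t)$ from $\gamma$. Couple it to $\gamma$ by (b), and mix these couplings with weights $p_t$. We obtain a pair $(\xi,\tilde\zeta)$ with both marginals $\gamma$, in which $\tilde\zeta$ is independent of $q=q(\xi)$ and
\[
\E\big[q^2\|\xi-\tilde\zeta\|^2\big]\le2\sum_{t>0}t^2p_t\log(1/p_t).
\]
For any $s>0$, we have $p_t\log(1/p_t)\le p_t\log(1/s)+s$. Use this with $s=s_t=\min\{1,t^{-3}\}/\sqrt m$. Summing two geometric series gives
\[
\sum_{t\in\lambda^{\mathbb Z}}t^2s_t\le\frac{\lambda+1}{(\lambda-1)\sqrt m}\le3.
\]
Also, $(\log q)_+\le\log(2\kappa)+r/\kappa$. Since $\E[r^2]\le\kappa$ and $\E[r^3]\le\kappa^2$,
\begin{equation}\label{eq:couple}
\E\big[q^2\|\xi-\tilde\zeta\|^2\big]
\le6+\E\big[q^2(\log m+6(\log q)_+)\big]\lesssim\kappa\ell.
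\end{equation}

Define $H=r(\xi)(\xi-g)-q\tilde\zeta$. Then $\E[H]=0$ and
\[
\|H\|\le q\|\xi-\tilde\zeta\|+r\|g\|+q\|\tilde\zeta\|/\sqrt m.
\]
By \eqref{eq:couple}, the bound $\|g\|^2\le2\log\kappa$, and the independence of $q$ and $\tilde\zeta$, we get $\E\|H\|^2\lesssim\kappa\ell$.

\emph{Step 2: the Gaussian part.}
Take $N$ independent copies $(\xi_j,\tilde\zeta_j)$, with associated variables $r_j,q_j,H_j$. Put
\[
S=\sum_jr_j,\qquad S'=\sum_jq_j,\qquad Q=\Big(\sum_jq_j^2\Big)^{1/2},
\]
and let $G=\{S'\ge N/2\}$. On $G$, set $\sigma=Q/S'$ and $\zeta=Q^{-1}\sum_jq_j\tilde\zeta_j$. On $G^c$, set $\sigma=0$ and $\zeta=\tilde\zeta_1$. Conditionally on $(q_1,\dots,q_N)$, the vector $\zeta$ has law $\gamma$. It is therefore independent of $\sigma$, and clearly $\sigma\in[0,1]$.

For $s\ge0$, we have $\E[e^{-sr}]\le\exp(-s+s^2\kappa/2)$. Chernoff's bound with $s=1/(2\kappa)$ gives
\begin{equation}\label{eq:bad}
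\Prob(G^c)\le\Prob(S\le N/2)\le e^{-N/(8\kappa)}\le\tfrac12.
\end{equation}
On $G$ we have $\sigma^2\ge1/N$, so $\E[\sigma^2]\ge1/(2N)$. By Cauchy--Schwarz, $Q^4\le S'\sum_jq_j^3$. Hence
\[
\E[\sigma^4]\le(2/N)^3N\,\E[q^3]\le64\kappa^2/N^2,
\]
which also gives $\E[\sigma^2]\le8\kappa/N$.

\emph{Step 3: the remainder.}
Let $\err=\hat g-g-\sigma\zeta$. On $G$, we have $S\ge N/4$ and
\[
\err=\frac1S\sum_jH_j+\Big(\frac{S'}S-1\Big)\sigma\zeta,
\qquad0\le\frac{S'}S-1\le\frac1{\sqrt m}.
\]
The $H_j$ are independent and centered, so
\[
\E\big[\|\err\|^2\mathbf 1_G\big]\le\frac{32}{N}\E\|H\|^2+2\E[\sigma^2]\lesssim\frac{\kappa\ell}N.
\]
On $G^c$, we have $\|\err\|\le\max_j\|\xi_j\|+\|g\|$. Let $y=N/\kappa$. Since $\E\max_j\|\xi_j\|^4\le3Nm^2$, Cauchy--Schwarz and \eqref{eq:bad} give
\[
\E\big[\|\err\|^2\mathbf 1_{G^c}\big]\le2m\sqrt{3\kappa y}\,e^{-y/16}+4\ell e^{-y/8}.
\]
The hypothesis $y\ge32\ell$ implies $\kappa m\le e^{y/32}$. The right side is thus at most $2\sqrt{3y}\,e^{-y/32}+4\ell e^{-y/8}\lesssim\ell/y$, as required.\qed

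\medskip
\textbf{Proof of Lemma~\ref{lem:shift}:}
By (b) and Lemma~\ref{lem:basic}, there is a coupling of $U\sim\nu$ and $V\sim\gamma$ with $\E\|U-V\|^2\le2\log\kappa$. Define
\[
b(v)=\E[U-V\mid V=v]-g.
\]
Then $\E_\gamma[b]=0$ and $\E_\gamma\|b\|^2\le2\log\kappa$. Let
\[
\gamma'=\mathcal N(\alpha z,(1-\alpha^2)I),\qquad B_\alpha(z)=\E_{\gamma'}[b].
\]
This expectation exists for every $z$, because $\gamma'$ has a bounded density relative to $\gamma$. Fact (c) gives \eqref{eq:B}.

Let $\nu'$ be the image of $\gamma'$ under the conditional law of $U$ given $V$. This Markov kernel sends $\gamma$ to $\nu$, so data processing gives
\begin{align*}
\KL(\nu'\|\nu)&\le\KL(\gamma'\|\gamma)\\
&=\tfrac12\alpha^2\|z\|^2+\tfrac m2\big(-\alpha^2-\log(1-\alpha^2)\big)\\
&\le\tfrac12\alpha^2\|z\|^2+\tfrac13m\alpha^4.
\end{align*}
The last line uses $-t-\log(1-t)\le2t^2/3$ on $[0,\frac14]$. The mean of $\nu'$ is $\alpha z+g+B_\alpha(z)$. Applying (a) on the compact support of $\nu$, we obtain
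\begin{align*}
\log\E_\nu[e^{h^\top\xi}]\ge{}&h^\top\big(\alpha z+g+B_\alpha(z)\big)\\
&-\tfrac12\alpha^2\|z\|^2-\tfrac13m\alpha^4.
\end{align*}
Substituting into \eqref{eq:D} and completing the square proves \eqref{eq:shift}.\qed

\section{Proof of Proposition~\ref{prop:quad}}\label{app:quad}
For $t\ge0$, $y\in\R^m$, and $\xi\sim\gamma$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\E\big[e^{-t\|y+\xi\|^2}\big]=(1+2t)^{-m/2}\exp\Big(-\frac{t\|y\|^2}{1+2t}\Big).
\end{equation}
Fix a unit vector $\unit$, and let $f_0(u)=\|u-(1+\sqrt m)\unit\|^2/(2\sqrt m)$. Without a constraint, \eqref{eq:gauss} shows that the free energy $F_\infty$ satisfies
\[
F_\infty(x)-F_\infty(0)=\frac{\|x\|^2}{2(1+\sqrt m)}-\unit^\top x.
\]
With $s=m^{-1/2}$, it also shows that the squared weight ratio at the origin is
\[
\Big(\frac{(1+s)^3}{1+3s}\Big)^{m/2}\exp\Big(\frac{3(1+s)}{1+3s}\Big)\le e^{9/2}<100.
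\]
By dominated convergence, a sufficiently large ball $C$ gives $\kappa_0\le10$, $\frac12\le\|g\|^2\le2$, and $F(0)\le F_\infty(0)+1$. Since $F\ge F_\infty$,
\[
\E[F(\eta\hat g)]-F(0)\ge\frac{\eta^2\,\E\|\hat g\|^2}{4\sqrt m}-\eta\,\unit^\top\E[\hat g]-1.
\]
Lemma~\ref{lem:decomp} with $\kappa=10$ gives $\E\|g+\err\|^2\lesssim1$. Hence $\|\E[\hat g]\|\lesssim1$, and
\[
\E\|\hat g\|^2\ge\tfrac12\E\|\sigma\zeta\|^2-\E\|g+\err\|^2\ge\frac m{4N}-O(1).
\]
Substitution proves the claim.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
After an affine change of variables and a rescaling of the cost, we may assume $\Sigma=I$, $\mu_0=0$, and $\tau=1$. Set
\[
\theta=\tfrac1{100},\qquad\lambda=8\varepsilon/\theta\le\tfrac12.
\]
The hypotheses give $\Delta\le\varepsilon^2\sqrt m$. In particular, $4\Delta\le\theta\sqrt m$ and $m\ge1600^4$.

Draw $v\sim\gamma$, and call it \emph{typical} if $m/2\le\|v\|^2\le2m$. By Chebyshev's inequality, this has probability at least $1-8/m$.

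\emph{Step 1: a convex model.}
Let $\mathcal B=\{u:\|u\|\le4\sqrt m\}$, and define
\begin{gather*}
s(x)=\frac\Delta2+\frac{\theta}{\sqrt m}\big(\|x\|^2-2\lambda v^\top x\big),\\
\varphi_v(u)=\big(s(u)-\theta\sqrt m\big)_+,\qquad W=e^{-\varphi_v}\mathbf 1_{\mathcal B}.
\end{gather*}
For $k\in\{1,3\}$, let $Z_k(x)=\E_{\xi\sim\gamma}[W(x+\xi)^k]$, and put $\Phi=-\log Z_1$. The function $\Phi$ is smooth and nonnegative, and it is convex by (e).

For the rest of this step, let $v$ be typical. We can write
\[
s(x)=\frac{\theta\,(\|x-\lambda v\|^2-R^2)}{\sqrt m},\qquad
R^2=\lambda^2\|v\|^2-\frac{\Delta\sqrt m}{2\theta},
\]
where $\lambda^2m/4\le R^2\le\lambda^2\|v\|^2\le m/2$. On the set
\[
\mathcal S=\{x:s(x)\le\theta\sqrt m\},
\]
we therefore have $\|x-\lambda v\|^2\le3m/2$ and $\|x\|\le2\sqrt m$.

Apply \eqref{eq:gauss} with $t=k\theta/\sqrt m$. Using $\varphi_v\ge s-\theta\sqrt m$ and $\log(1+2t)\ge2t-2t^2$, we get
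\begin{align*}
\log Z_k(x)&\le tm+tR^2-\frac m2\log(1+2t)-\frac{tR^2+ks(x)}{1+2t}\\
&\le2k^2\theta^2-\frac{ks(x)}{1+2t}.
\end{align*}
Since $Z_k\le1$, the last bound also holds with $s(x)_+$ in place of $s(x)$. Consequently,
\begin{align}
\Phi(x)&\ge\tfrac12s(x)_+-\theta&&(x\in\R^m),\label{eq:Philow}\\
\log Z_3(x)&\le36\theta^2-3s(x)_+&&(x\in\mathcal S).\label{eq:Z3}
\end{align}

For $x\in\mathcal S$, the variable
\begin{align*}
X&=s(x+\xi)-\theta\sqrt m-s(x)\\
&=\theta m^{-1/2}\big(\|\xi\|^2-m+2(x-\lambda v)^\top\xi\big)
\end{align*}
satisfies $\E[X^2]\le8\theta^2$, so $\E|X|\le3\theta$. The event $\|\xi\|\le2\sqrt m$ has probability at least $1-\theta$. On it, $x+\xi\in\mathcal B$ and $W(x+\xi)\ge e^{-s(x)_+}(1-|X|)$. Thus $Z_1(x)\ge(1-4\theta)e^{-s(x)_+}$. Together with \eqref{eq:Z3}, this gives
\begin{equation}\label{eq:Phiup}
\Phi(x)\le s(x)_++5\theta,\qquad
\frac{Z_3(x)}{Z_1(x)^3}\le e^{16\theta}\qquad(x\in\mathcal S).
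\end{equation}

Now suppose $s(x)\ge\Delta/4$, and let $x'$ be the projection of $x$ onto the ball $\{s\le0\}$. Since $\Delta/4\ge25\theta$, bounds \eqref{eq:Philow} and \eqref{eq:Phiup} give
\[
\Phi(x)-\Phi(x')\ge\tfrac12s(x)-6\theta\ge\tfrac14s(x).
\]
Moreover, $s(x)\ge2\theta R\|x-x'\|/\sqrt m\ge8\varepsilon\|x-x'\|$. By convexity of $\Phi$,
\begin{equation}\label{eq:grad}
s(x)\ge\Delta/4\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge2\varepsilon.
\end{equation}

\emph{Step 2: the random problem.}
Partition $\R^m$ into half-open cubic cells of side $\omega\in(0,1)$, and keep the finitely many cells contained in $\mathcal B$. For a kept cell $i$ with center $z_i$, let $Q_i$ be the concentric closed cube of side $\omega(1-\omega)$. Let $\chi_i$ be a fixed smooth function that equals one on $Q_i$ and is supported in the interior of the cell.

Put $p_0=2/\kappa$. Draw $A_i\sim\mathrm{Bernoulli}(p_0)$ and $G_i\sim\mathcal N(0,1)$, all independent of each other and of $v$. With $J_i=\varphi_v(z_i)+\theta G_i$, define
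\[
C=\bigcup_{i:A_i=1}Q_i,\qquad f_0=\sum_iA_iJ_i\chi_i.
\]
Each realization is a deterministic problem with a compact feasible set and a smooth cost.

Fix a typical $v$, a continuous function $\psi$ on $\mathcal B$, and $k\in\{1,3\}$. The integral
\[
\int\psi w^k\,du=\sum_iA_ie^{-kJ_i}\int_{Q_i}\psi\,du
\]
is a sum of $O(\omega^{-m})$ independent terms, each of variance $O(\omega^{2m})$, where all parameters other than $\omega$ are held fixed. Its mean is a Riemann sum. As $\omega\to0$, we therefore have
\[
\int\psi w^k\,du\to p_0e^{k^2\theta^2/2}\int\psi W^k\,du
\quad\text{in probability}.
\]
The case $\psi=1$ controls the total mass. A finite-net argument then makes the convergence uniform over any family of functions $\psi$ that is compact in the supremum norm.

Apply this to the densities $\pi_x$ and their first derivatives in $x$, for $x$ in $\mathcal K=\{x:\|x\|\le5\sqrt m\}$. The function $Z_1$ is bounded away from zero on $\mathcal K$. With $b_0=-\log p_0-\theta^2/2$, it follows that
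\[
F\to\Phi+b_0,\quad\nabla F\to\nabla\Phi,\quad
\kappa_x^2\to\frac{e^{3\theta^2}Z_3(x)}{p_0^2Z_1(x)^3},
\]
uniformly on $\mathcal K$ and in probability. By \eqref{eq:Phiup}, the last limit is at most $\kappa^2/2$ on $\mathcal S$.

By dominated convergence over $v$, we can fix $\omega$ so small that there are at least $n$ kept cells and the following event $\mathcal G$ has probability at least $7/8$: the vector $v$ is typical, $C$ is nonempty, and
\begin{equation}\label{eq:good}
\begin{gathered}
|F-\Phi-b_0|\le\theta\ \text{ and }\ \|\nabla F-\nabla\Phi\|<\varepsilon\ \text{ on }\mathcal K,\\
\kappa_x\le\kappa\ \text{ on }\mathcal S.
\end{gathered}
\end{equation}

\emph{Step 3: on $\mathcal G$, the problem lies in $\mathcal P(m,\Delta,\kappa)$.}
Let $\bar x$ be the projection of $x$ onto $\mathcal K$. Projection does not increase the distance to any point of $C$, so $F(\bar x)\le F(x)$. Hence $F^\star\ge b_0-\theta$. Since $0\in\mathcal S$ and $s(0)=\Delta/2$, we also have $F(0)\le b_0+\Delta/2+6\theta$. Thus $F(0)-F^\star\le\Delta$.

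Let $x\in\mathcal L_\Delta$. Then $\bar x\in\mathcal L_\Delta$, so $\Phi(\bar x)\le3\Delta/2+7\theta$. By \eqref{eq:Philow},
\[
s(\bar x)\le3\Delta+16\theta\le4\Delta\le\theta\sqrt m.
\]
Thus $\bar x$ lies in $\mathcal S$, which is interior to $\mathcal K$. This forces $x=\bar x$, and \eqref{eq:good} gives $\kappa_x\le\kappa$.

\emph{Step 4: stationary points correlate with $v$.}
On $\mathcal G$, suppose $\|\nabla F(x)\|\le\varepsilon$. Since $\nabla F(x)=x-\E_{\rho_x}[u]$ and $C\subseteq\mathcal B$, we have $x\in\mathcal K$. Then \eqref{eq:grad} and \eqref{eq:good} imply $s(x)<\Delta/4$. Therefore
\[
\frac{16\varepsilon\,v^\top x}{\sqrt m}>\frac\Delta4+\frac{\theta\|x\|^2}{\sqrt m}
\ge\frac{\sqrt{\theta\Delta}\,\|x\|}{m^{1/4}}.
\]
In other words, $v^\top x>t_0\|x\|$, where $t_0>0$ is defined by
\begin{equation}\label{eq:t0}
t_0^2=\frac{\theta\Delta\sqrt m}{256\varepsilon^2}\ge8.
\end{equation}
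By Step~3 and the assumed success probability, the output $\hat x$ of the algorithm satisfies
\begin{equation}\label{eq:succ}
\Prob\big(v^\top\hat x>t_0\|\hat x\|\big)\ge\tfrac78\cdot\tfrac34>\tfrac12.
\end{equation}

\emph{Step 5: information gained from rollouts.}
Condition on the internal randomness of the algorithm. Strengthen the oracle so that a rollout in cell $i$ returns $(A_i,A_iJ_i)$. This pair determines $f_0$ and $\mathbf 1_C$ on the whole cell. Rollouts outside the kept cells have known answers, and repeated visits reveal nothing new. We may thus assume that the algorithm inspects exactly $n$ distinct cells $i_1,\dots,i_n$, each chosen from the earlier answers. Let $\mathcal T$ be the sequence of answers.

Up to a factor independent of $v$, the likelihood of $\mathcal T$ is
\[
L_v(\mathcal T)=\exp\Big(-\frac1{2\theta^2}\sum_{j=1}^nA_{i_j}\big(J_{i_j}-\varphi_v(z_{i_j})\big)^2\Big).
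\]
Each map $v\mapsto\varphi_v(z_i)$ is Lipschitz with constant $2\theta\lambda\|z_i\|/\sqrt m\le64\varepsilon$. Hence $L_v$ is positive and locally Lipschitz in $v$. For almost every true value of $v$,
\[
\nabla_v\log L_v(\mathcal T)=\frac1\theta\sum_{j=1}^nA_{i_j}G_{i_j}\nabla_v\varphi_v(z_{i_j}).
\]
Given $v$ and the earlier answers, the pair $(A_{i_j},G_{i_j})$ has its original law. The summands are therefore orthogonal, and
\[
\E\|\nabla_v\log L_v(\mathcal T)\|^2\le np_0(64\varepsilon/\theta)^2.
\]
The posterior of $v$ has density proportional to $L_v(\mathcal T)$ relative to $\gamma$. Applying (d) to it and averaging over $\mathcal T$, as in \cite{aras}, bounds the mutual information:
\begin{equation}\label{eq:info}
I(v;\mathcal T)\le\frac{n}{\kappa}\Big(\frac{64\varepsilon}{\theta}\Big)^2.
\end{equation}

Let $\mathcal A=\{v^\top\hat x>t_0\|\hat x\|\}$. Under the product of the marginal laws of $v$ and $\mathcal T$, this event has probability at most $e^{-t_0^2/2}$. Apply (a) to the function $\frac12t_0^2\mathbf 1_{\mathcal A}$, with $\nu$ the product law and $\nu'$ the joint law. This gives
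\[
I(v;\mathcal T)\ge\tfrac12t_0^2\,\Prob(\mathcal A)-\log2.
\]
Combine this with \eqref{eq:info}, average over the internal randomness, and use \eqref{eq:succ}. We obtain
\[
\frac n\kappa\Big(\frac{64\varepsilon}{\theta}\Big)^2\ge\frac{t_0^2}4-\log2\ge\frac{t_0^2}8.
\]
Substituting \eqref{eq:t0} yields $n\ge c_4\kappa\Delta\sqrt m/\varepsilon^4$.\qed

\end{document}
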